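# Sharp Signal Thresholds for Connectivity Testing by Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how strong the edges of a Gaussian graphical model must be before $n$ samples can tell a connected graph on $d$ vertices from one that is $\epsilon$-far from connected. Sun, Lu and Liu showed that a large multiple of $\sqrt{\log d/n}$ suffices. For bounded degree and fixed small $\epsilon$, we prove that the minimax threshold for the partial correlations is $(1-\Theta(\sqrt\epsilon))\sqrt{2\log d/n}$. When $\epsilon$ vanishes more slowly than every power of $d$, it is $(1+o(1))\sqrt{2\log d/n}$. Our test counts small components on several subsamples and extrapolates the counts to a sample larger than the one observed. The lower bound hides connectivity in a product of random permutations. We also give a test that attains the earlier signal rate in linear time, with no restriction on the degree.

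## 1 Introduction

Many questions about a large graphical model concern its global shape. The most basic is connectivity: a Gaussian graphical model is disconnected exactly when its variables split into independent groups. One would hope that such a question needs less data and less computation than learning the graph.

Neykov, Lu and Liu [22] proved that exact connectivity testing has signal rate $\sqrt{\log d/n}$, up to unspecified constants. Their lower bound compares graphs that differ in one edge, so it does not cover well-separated hypotheses. Sun, Lu and Liu [24] introduced the separated problem, in which the null graph is $\epsilon$-far from connected, and adapted the tester of Goldreich and Ron [11] to it. Their Theorem 3.1 gives asymptotic power one when every edge exceeds a large multiple of $\sqrt{\log d/n}$. Its proof recovers neighborhoods exactly. The separation therefore saves computation but does not weaken the signal condition, and no lower bound is given. Related work assumes noiseless access, either to covariance entries [7, 2] or to the graph [17, 23].

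In this paper we determine the statistical value of the separation. Let $s\ge3$ be the degree bound and $\gamma=s\epsilon$. In units of $\sqrt{2\log d/n}$, we obtain the following bounds on the critical partial correlation.

| Regime | No test works below | Our test works above |
|---|---|---|
| $s$ and $\epsilon$ fixed | $1-7\sqrt{s\epsilon}$ | $1-c\sqrt\epsilon$ |
| $\gamma\to0$, $\gamma=d^{-o(1)}$ | $1$ | $1$ |
| $\gamma=d^{-b}$, $0<b\le1$ | $\sqrt{1+b}$ | $\sqrt{1+b}+\sqrt b$ |

Here $c>0$ depends only on the constants of the parameter space. The first row identifies the leading constant and the order of the correction. The second row is sharp. A gap remains in the third.

In the first row, the weakest edges lie below the largest noise scores at their endpoints, as in sparse mixture detection [9]. Here, however, both hypotheses may contain order $d$ unknown edges of unknown strengths. We show that the expected component count of the thresholded graph is close to a slowly growing analytic function of the sample size, and we extrapolate it. Predicting a statistic at a larger sample size goes back to Good and Toulmin [12]. See also [14] for discrete distributions, [18] for jackknife combinations of covariance functionals, and [6] for extrapolation of analytic functions.

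The lower bound contrasts many short cycles with one long cycle, an idea used in streaming [26] and in subgraph sampling [17]. We build the cycles from independent Gaussian database alignment problems [5], for which second moments were computed cycle by cycle in [16, 10]. We then prove that the product of the hidden permutations is nearly uniform given the data, up to its sign. This uses the Fourier method of [8] and the character estimates of [19, 20]. Products of permutations were used for hiding in a communication setting in [1].

## 2 Connectivity Inference via Sketching

We first state the testing problem and then describe two algorithms.

We observe i.i.d. $\boldsymbol X_1,\dots,\boldsymbol X_n\sim N_d(0,\Sigma)$. The graph $G=([d],E)$ is the off-diagonal support of $\Theta=\Sigma^{-1}$. As in [24], the parameter space is

$$\mathcal M(s)=\{\Theta=\Theta^\top:\ \lambda_{\min}(\Theta)\ge1/C,\ \|\Theta\|_1\le L,\ G\text{ has maximum degree at most }s\}.$$

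Here $\|\cdot\|_1$ is the largest absolute column sum, and $C,L$ are constants with $CL>1$. Let $\mathrm{dist}(G)$ be the minimum of $2|E\triangle E'|/(sd)$ over connected graphs $([d],E')$ of maximum degree at most $s$. Write $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ for the partial correlations. The hypotheses are

$$\mathcal H_0=\{\Theta\in\mathcal M(s):\mathrm{dist}(G)\ge\epsilon\},$$
$$\mathcal H_1(\theta)=\{\Theta\in\mathcal M(s):\text{the edges with }|\rho_e|\ge\theta\text{ connect }[d]\}.$$

The null has no signal condition. The alternative contains every connected model with $\beta_{\min}:=\min_{e\in E}|\Theta_e|\ge L\theta$.

Throughout, $n,d\to\infty$, $s\ge3$ and $\gamma=s\epsilon\in[1/d,1]$. The value $\gamma=1/d$ gives exact connectivity testing. A component is *small* if its size is at most

$$k=\min\{\lceil8/\gamma\rceil,\lfloor d/2\rfloor\}.$$

By Bernstein's inequality there is $C_0=C_0(C)$ such that the sample covariance of $m\gg\log d$ observations satisfies, with probability $1-o(1)$,

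$$\|\widehat\Sigma-\Sigma\|_{\max}\le\tau_m:=C_0\sqrt{\log d/m}.\tag{2.1}$$

### 2.1 Extrapolated Connectivity Test

We use $n_0=\lceil n(s^2\log d/n)^{1/4}\rceil$ observations to compute a sparse symmetric pilot estimate $B$ of $\Theta$, described in Section A. Let $E_0$ be its off-diagonal support. The other $n_1=n-n_0$ observations are transformed to

$$\boldsymbol Z_r=\mathrm{diag}(B)^{-1/2}B\boldsymbol X_{n_0+r}.$$

This is a version of the innovated transform [13] and is closely related to de-biasing [15]. Given the pilot, the $\boldsymbol Z_r$ are i.i.d. centered Gaussian vectors. Denote their covariance by $\Gamma$, and put $K=2CL$.

**Lemma 2.1.** Suppose $s^2\log d/n\to0$. With probability $1-o(1)$, uniformly over $\mathcal M(s)$, we have $E_0\subset E$, the eigenvalues of $\Gamma$ lie in $[1/K,K]$, and, uniformly over vertices $i$ and pairs $e\notin E_0$,

$$\Gamma_{ii}=1+o(1),\qquad\Gamma_e=o(1),\qquad\Gamma_e=(1+o(1))\rho_e+o\big(\sqrt{\log d/n}\big).$$

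For a pair $e=\{i,j\}$, define the score $Y_e(m)=m^{-1/2}\sum_{r\le m}Z_{ri}Z_{rj}$. Given a threshold $t$ and independent uniform variables $U_e\in[0,1]$, let $\widehat G_m$ be the graph with edge set

$$E_0\cup\{e:|Y_e(m)|>t+U_e\}.$$

Let $T_m$ be its number of small components. Algorithm 1 estimates $T_m$ by local search, following [4], and combines the estimates across sample sizes.

---
**Algorithm 1** Extrapolated Connectivity Test

1. **Input:** the samples, a threshold $t$, an order $J$, a step $h$, and a number of roots $q$.
2. **Step 1:** Compute $B$, $E_0$ and $\boldsymbol Z_1,\dots,\boldsymbol Z_{n_1}$.
3. **Step 2:** For $j=0,\dots,J$, set $m_j=n_1-jh$ and draw $q$ independent uniform vertices. Explore the component $\mathcal C_v$ of each drawn vertex $v$ in $\widehat G_{m_j}$, stopping at $k+1$ vertices. Set
$$\widehat T_{m_j}=\frac dq\sum_v\frac{\mathbf 1\{|\mathcal C_v|\le k\}}{|\mathcal C_v|}.$$
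4. **Step 3:** Compute $\widehat T=\sum_{j=0}^J\lambda_j\widehat T_{m_j}$, where $\lambda_j=\prod_{0\le i\le J,\,i\ne j}\frac{J+i}{i-j}$.
5. **Output:** REJECT if $\widehat T<\gamma d/16$, and ACCEPT otherwise.
---

**Remark 2.2.** The $\lambda_j$ are the Lagrange weights for extrapolating from $m_0,\dots,m_J$ to $m_*=n_1+Jh$. When $J=0$, the statistic is just $\widehat T_{n_1}$.

The pilot requires $d$ linear programs. Each explored vertex costs $O(nd)$, so the remaining work is $O(nds+nd(J+1)qk)$. Algorithm 1 thus runs in polynomial time. Its advantage over [24] is statistical, since its pilot involves every column of $\Theta$.

### 2.2 Linear-Time Connectivity Test

If a constant factor in the signal can be given up, no regression is needed. Covariance thresholding is a known way to find components [21]. We combine it with the search schedule of [11].

---
**Algorithm 2** Linear-Time Connectivity Test

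1. **Input:** the samples and a level $\alpha$. Set $I=\lfloor\log_2k\rfloor+1$.
2. **Step 1:** For $i=1,\dots,I$, draw $\lceil16I\log(1/\alpha)/(2^i\gamma)\rceil$ independent uniform vertices.
3. **Step 2:** From each vertex drawn in round $i$, explore the graph $\{e:|\widehat\Sigma_e|>\tau_n\}$, stopping at $2^i$ vertices. Compute rows of $\widehat\Sigma$ only when needed.
4. **Output:** ACCEPT if some search exhausts a small component, and REJECT otherwise.
---

For fixed $\alpha$ the cost is $O(nd\gamma^{-1}\log^2(2/\gamma))$. This improves the bound in [24] by a factor $s\min\{n,d\}$.

## 3 Statistical Property

We now give the guarantees for both algorithms and a lower bound for all tests. A test is *consistent at $\theta$* if

$$\sup_{\mathcal H_0}\mathbb P(\text{REJECT})+\sup_{\mathcal H_1(\theta)}\mathbb P(\text{ACCEPT})\to0.\tag{3.1}$$

We begin with Algorithm 1 without extrapolation.

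**Theorem 3.1.** Suppose $s^2\log d/n\to0$, and fix $\eta>0$. Take $J=0$, $q=\lceil\gamma^{-1}\log d\rceil$ and $t=(1+\eta/2)\sqrt{2\log(d/\gamma)}$. Algorithm 1 is consistent at $\theta$ whenever

$$\sqrt n\,\theta\ge(1+\eta)\sqrt{2\log(d/\gamma)}+\sqrt{2\log(1/\gamma)}.$$

For $\gamma=d^{-o(1)}$, the unspecified constant in the condition on $\beta_{\min}$ in [24] can therefore be any number above $\sqrt2L$. The growth condition is also weaker than the condition $\log^7(dn)+s^2\log^4(dn)=o(n)$ of the de-biasing lemma used there.

With a fixed separation, extrapolation goes strictly below this constant.

**Theorem 3.2.** Fix $s$, $\epsilon$ and $a\in(0,1]$, and suppose $\log d/n\to0$. Put $\eta=\sqrt{a\epsilon}/(400CL)$ and

$$t=(1+\eta/8)\sqrt{2\log d},\quad J=\lfloor(a/3)\log_8d\rfloor,\quad h=\lfloor\eta n_1/J\rfloor,\quad q=\lceil d^a\rceil.$$

Algorithm 1 is consistent at $\theta$ whenever

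$$\sqrt n\,\theta\ge\Big(1-\frac{\sqrt{a\epsilon}}{3200\,CL}\Big)\sqrt{2\log d}.$$

After the pilot, this test costs $O(nd^{1+a}\log d)$, so $a$ trades time against signal. The numerical constant is not optimized, and we make no claim about performance at practical sample sizes.

The next theorem shows that the constant $\sqrt2$ cannot be improved and that, for fixed $s$, neither can the order $\sqrt\epsilon$.

**Theorem 3.3.** Fix $\eta\in(0,1)$. Suppose $\log d/n\to0$, $7\sqrt\gamma\le\eta$, and

$$\sqrt n\,\theta\le(1-\eta)\sqrt{2\log(d/\gamma)}.$$

Then for every test the sum of errors in (3.1) is at least $1-o(1)$. This holds even if both hypotheses are restricted to maximum degree three and $\beta_{\min}\ge L\theta$.

Theorems 3.1–3.3 give the table in Section 1. For its first row, take $a=1$ in Theorem 3.2 and $\eta=7\sqrt\gamma$ in Theorem 3.3. By the last sentence of Theorem 3.3, the same table holds for $\beta_{\min}/L$, that is, in the parametrization of [24].

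Finally, we turn to the linear-time test.

**Theorem 3.4.** Suppose $\log d/n\to0$, with no upper bound on $s$. The type-I error of Algorithm 2 is at most $\alpha+o(1)$, uniformly over $\mathcal H_0$. Its power tends to one uniformly over connected models in $\mathcal M(s)$ with $\beta_{\min}>2L^2C_0\sqrt{\log d/n}$.

---

# Supplement

We construct the pilot, collect auxiliary lemmas, and then prove the four theorems in order.

## A Pilot Estimation for Graphical Models

Let $\widehat\Sigma$ be the sample covariance of the first $n_0$ observations, and put $\delta=2L^2\tau_{n_0}$. We use CLIME [3]: the column $\widehat\Theta_j$ minimizes $\|b\|_1$ subject to $\|\widehat\Sigma b-e_j\|_\infty\le L\tau_{n_0}$. To obtain $B$, average $\widehat\Theta$ with its transpose and set to zero the entries of modulus at most $\delta$. If a program is infeasible or $\mathrm{diag}(B)$ is not positive, the algorithm accepts.

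**Proof of Lemma 2.1.** On the event (2.1), $\Theta_j$ is feasible, so $\|\widehat\Theta_j\|_1\le L$. Hence $\|\Sigma\widehat\Theta_j-e_j\|_\infty\le2L\tau_{n_0}$. Multiplying by $\Theta$ gives $\|\widehat\Theta-\Theta\|_{\max}\le\delta$. Therefore $E_0\subset E$, and each column of $\Delta=B-\Theta$ has at most $s+1$ nonzero entries, all of modulus at most $2\delta$.

With $x=s^2\log d/n$, the choice of $n_0$ gives

$$s^2\delta^2=O(x^{3/4}),\qquad s\delta^2=O\big(x^{1/4}\sqrt{\log d/n}\big).$$

Thus $\|\Delta\|_{\rm op}=o(1)$ and $\|\Delta\Sigma\Delta\|_{\max}=o(\sqrt{\log d/n})$. Now use the identity

$$B\Sigma B=2B-\Theta+\Delta\Sigma\Delta.$$

The eigenvalues of both $B\Sigma B$ and $\mathrm{diag}(B)$ lie in $[1/C-o(1),L+o(1)]$, and their diagonals differ by $o(1)$. This proves the claims about the spectrum and diagonal of $\Gamma$. For $e\notin E_0$ we have $B_e=0$ and $|\Theta_e|\le2\delta$, so the identity gives both claims about $\Gamma_e$. ∎

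## B Auxiliary lemmas

The first lemma is essentially from [11].

**Lemma B.1.** If $G$ has $c$ components, then $2(c-1)\le sd\cdot\mathrm{dist}(G)\le4c$. Under $\mathcal H_0$, it has at least $\gamma d/8$ small components.

*Proof.* At least $c-1$ edges must be added. Conversely, delete one cycle edge from each component that is not a tree. Every component then has room for two more edge ends, so $c-1$ new edges can chain them together.

Under $\mathcal H_0$ we thus have $c\ge\max\{2,\gamma d/4\}$. At most $c/2$ components have size above $8/\gamma\ge2d/c$, and at most one has size above $\lfloor d/2\rfloor$. For either value of $k$, at least $c/2$ components are small. ∎

In Sections B–D we condition on a pilot satisfying Lemma 2.1. All estimates are uniform over such pilots and over $\Theta$. The integer $m$ lies in $[n_1/2,3n_1/2]$. For $m>n_1$, we define $Y_e(m)$ and $T_m$ using additional independent $N(0,\Gamma)$ vectors, which enter only the analysis.

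For $e=\{i,j\}$ and $e'=\{i',j'\}$, put

$$\nu_e=\sqrt{n_1}\,\Gamma_e,\qquad V_{ee'}=\Gamma_{ii'}\Gamma_{jj'}+\Gamma_{ij'}\Gamma_{ji'}.$$

The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\sqrt u$ is the principal root.

**Lemma B.2.** Let $w=b+\mathrm i\omega$ be a complex vector indexed by a set of pairs, with $\|b\|=O(\sqrt{\log d})$.

(a) We have $\omega^\top V\omega\ge\|\omega\|^2/K^2$.

(b) If $\|\omega\|=O(\sqrt{\log d})$, then $\mathbb Ee^{\langle w,Y(m)\rangle}=e^{\Psi(m/n_1,w)}$, where $\Psi(\cdot,w)$ is holomorphic on $|u-1|<2/3$ and, uniformly there,

$$\Psi(u,w)=\sqrt u\,\langle\nu,w\rangle+\tfrac12w^\top Vw+o(\log d).$$

(c) If $\|\omega\|\ge3K\sqrt{\log d}$, then $|\mathbb Ee^{\langle w,Y(m)\rangle}|\le d^{-2}\,\mathbb Ee^{\langle b,Y(m)\rangle}$ for large $n$.

*Proof.* Let $W$ be the symmetric matrix with entry $w_e$ at both positions of $e$, and let $A_w=\Gamma^{1/2}W\Gamma^{1/2}$. Then

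$$\mathbb Ee^{\langle w,Y(m)\rangle}=\det(I-A_w/\sqrt m)^{-m/2}.$$

Moreover $\mathrm{tr}A_w=2\sum_ew_e\Gamma_e$ and $\mathrm{tr}A_w^2=2w^\top Vw$. Since $\|A_\omega\|_F^2\ge2\|\omega\|^2/K^2$, part (a) follows.

For (b), set

$$\Psi(u,w)=\frac{un_1}2\sum_{j\ge1}\frac{\mathrm{tr}A_w^j}{j\,(un_1)^{j/2}}.$$

The first two terms are those displayed. Since $\|A_w\|_F=O(\sqrt{\log d})=o(\sqrt n)$, the others sum to $O(\log^{3/2}d/\sqrt n)=o(\log d)$.

For (c), let $D=I-A_b/\sqrt m$, so that $\|D-I\|_{\rm op}=o(1)$. The matrix $P=D^{-1/2}A_\omega D^{-1/2}/\sqrt m$ is real and symmetric, and $\|P\|_F^2\ge\|\omega\|^2/(K^2m)$ for large $n$. The ratio of the two expectations has modulus

$$\det(I+P^2)^{-m/4}\le(1+9\log d/m)^{-m/4}=d^{-9/4+o(1)}.\qquad∎$$

Write $i\sim j$ if $i=j$ or $\{i,j\}\in E$. A set $F$ of non-edges of $G$ is *separated* if no two distinct members can be written as $\{i,j\}$ and $\{i',j'\}$ with $i\sim i'$ and $j\sim j'$. For separated $F$ of bounded size, Lemma 2.1 gives

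$$V_{FF}=I+o(1),\qquad\|\nu_F\|=o(\sqrt{\log d}).\tag{B.1}$$

**Lemma B.3.** Let $0\le x=O(\sqrt{\log d})$. For $e\notin E_0$, and for separated $F$ of bounded size,

$$\mathbb P\big(|Y_e(m)-\sqrt m\,\Gamma_e|\ge x\big)\le e^{-x^2/2}d^{o(1)},\qquad\mathbb P\Big(\min_{e\in F}|Y_e(m)|\ge x\Big)\le e^{-|F|x^2/2}d^{o(1)}.$$

*Proof.* Apply Chernoff's bound and Lemma B.2(b) with $w_e=\pm x$, and sum over the signs. The first claim uses $V_{ee}=1+o(1)$, and the second uses (B.1). ∎

**Lemma B.4.** Fix $\zeta>0$ and suppose $\sqrt{2\log(d/\gamma)}+\zeta\sqrt{\log d}\le t=O(\sqrt{\log d})$.

(a) Under $\mathcal H_0$, $\mathbb E(\gamma d/8-T_m)_+=o(\gamma d)$.

(b) Under $\mathcal H_1(\theta)$, if $\sqrt m\,\theta\ge t+\sqrt{2\log(1/\gamma)}+\zeta\sqrt{\log d}$, then $\mathbb ET_m=o(\gamma d)$.

*Proof.* (a) By Lemma B.3, the expected number of edges of $\widehat G_m$ outside $E$ is at most $d^{2+o(1)}e^{-t^2/2}=o(\gamma d)$. Each touches at most two components of $G$. Every untouched small component of $G$ contains a small component of $\widehat G_m$. Now apply Lemma B.1.

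(b) Fix a spanning tree whose edges have $|\rho_e|\ge\theta$. By Lemma 2.1, a tree edge outside $E_0$ satisfies

$$\sqrt m\,|\Gamma_e|-(t+1)\ge\sqrt{2\log(1/\gamma)}+\tfrac\zeta2\sqrt{\log d}.$$

By Lemma B.3 it is missed with probability $o(\gamma)$. If no tree edge is missed, then $T_m=0$. If $r\ge1$ are missed, then $T_m\le r+1\le2r$. ∎

We also need two published results on the irreducible characters $\chi$ of the symmetric group $S_N$.

**Lemma B.5.** As $N\to\infty$, the following hold.

(a) [19, Theorem 1.1; see 25, Example 1.4(c)] Uniformly over $\chi$ and over permutations $\tau$ with at most $f\ge1$ fixed points,
$$|\chi(\tau)|\le\chi(1)^{\frac12+\frac{\log f}{2\log N}+o(1)}.$$

(b) [20] For each fixed $x>0$, $\sum_{\chi(1)>1}\chi(1)^{-x}\to0$.

## C Proof of Theorem 3.1

The vertices of a small component contribute a total of one to $\sum_{v\in[d]}\mathbf 1\{|\mathcal C_v|\le k\}/|\mathcal C_v|$, and each summand lies in $[0,1]$. Therefore

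$$\mathbb E(\widehat T_m\mid\widehat G_m)=T_m,\qquad\mathrm{Var}(\widehat T_m\mid\widehat G_m)\le dT_m/q.\tag{C.1}$$

Since $n_1/n\to1$ and $\log d\le\log(d/\gamma)\le2\log d$, Lemma B.4 applies with $m=n_1$ and $\zeta=\eta/2$.

**Type-I Error**: By Lemma B.4(a), $T_m\ge\gamma d/10$ with probability $1-o(1)$. On that event, Chebyshev's inequality and (C.1) bound the conditional probability of rejection by $O(d/(qT_m))=O(1/\log d)$.

**Power**: By Lemma B.4(b), $\mathbb E\widehat T=o(\gamma d)$. Since $\widehat T\ge0$, Markov's inequality shows that the test rejects with probability $1-o(1)$. ∎

## D Proof of Theorem 3.2

We prove that, uniformly over $\mathcal M(s)$,

$$\mathbb E\widehat T=\mathbb ET_{m_*}+o(d),\qquad\mathrm{Var}(\widehat T)=o(d^2).\tag{D.1}$$

Here $m_*=(1+\eta-o(1))n_1$, because $J=o(n)$. In this section $|m/n_1-1|\le\eta$, and implicit constants may depend on $s,\epsilon,a,C,L$. Define the constant $\zeta_0>0$ by $e^{-t^2/2}=d^{-1-\zeta_0}$.

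**Step 1: a finite expansion of the count.** Let

$$E_1=E_0\cup\{e:|\nu_e|>4\sqrt{\log d}\}.$$

By Lemma 2.1, $E_1\subset E$ for large $n$. By Lemma B.3 with $x=2.5\sqrt{\log d}$, each member of $E_1$ is absent from $\widehat G_m$ with probability at most $d^{-3}$. Adding all of $E_1$ to $\widehat G_m$ therefore changes $\mathbb ET_m$ by $o(1)$.

Let $\xi_e$ be the edge indicators of this enlarged graph, and write $\xi_H=\prod_{e\in H}\xi_e$. Its number of small components is

$$\sum_{1\le|S|\le k}\mathbf 1\{S\text{ induces a connected graph}\}\prod_{e\in\partial S}(1-\xi_e),$$

where $\partial S$ consists of all pairs with exactly one endpoint in $S$.

By Möbius inversion, the connectivity indicator is a linear combination, with bounded coefficients, of the monomials $\xi_{H_{\rm in}}$ for which $H_{\rm in}$ is a connected graph on $S$. It is also at most the sum of these monomials. For the product, Bonferroni's inequalities give, for any $R\ge1$,

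$$\Big|\prod_{e\in\partial S}(1-\xi_e)-\sum_{\substack{H_{\rm out}\subset\partial S\\|H_{\rm out}|<R}}(-1)^{|H_{\rm out}|}\xi_{H_{\rm out}}\Big|\le\sum_{\substack{H_{\rm out}\subset\partial S\\|H_{\rm out}|=R}}\xi_{H_{\rm out}}.$$

We choose the constants $r=\lceil2/\zeta_0\rceil$ and $R=k(s+(s+1)r)$.

Call a triple $(S,H_{\rm in},H_{\rm out})$ with $|H_{\rm out}|\le R$ a *pattern*. Its graph $H=H_{\rm in}\cup H_{\rm out}$ is connected and has at most $k+R$ vertices. Let $c$ be the number of components that $G$ induces on those vertices. We use two facts.

* There are $O(d^c)$ patterns with a given $c$, because $G$ has bounded degree.
* Some set $F\subset H$ of $c-1$ pairs links these components in a tree. These pairs are non-edges of $G$, and no two join the same two components. Hence $F$ is separated.

Suppose $|H_{\rm out}|=R$. Then some vertex of $S$ lies in at least $(s+1)r$ members of $H_{\rm out}$ that are non-edges of $G$. Among their other endpoints we can choose $r$ that are pairwise nonadjacent. This gives a second separated subset of $H$, of size $r$. Applying Lemma B.3 to the larger of the two sets,

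$$\mathbb E\xi_H\le d^{-(1+\zeta_0)\max\{c-1,r\}+o(1)}\le d^{-(c-1)-2+o(1)}.$$

These patterns contribute $o(1)$ in total. Consequently

$$\mathbb ET_m=\sum_{\text{patterns with }|H_{\rm out}|<R}\beta_{S,H}\,\mathbb E\xi_H+o(1),\tag{D.2}$$

where the coefficients $\beta_{S,H}$ are bounded and do not depend on $m$.

**Step 2: continuation in the sample size.** Fix a pattern with its set $F$, and let $H'=H\setminus E_1$, which contains $F$. Averaging over the $U_e$ gives

$$\mathbb E\xi_H=\mathbb E\prod_{e\in H'}\psi(Y_e(m)),\qquad\psi(y)=\min\{1,(|y|-t)_+\}.$$

For every $x>0$, Laplace inversion gives the absolutely convergent representation

$$\min\{1,(y-t)_+\}=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,w=x}e^{wy}\,\frac{e^{-wt}(1-e^{-w})}{w^2}\,dw.$$

Adding its reflection, we get $\psi(y)=\int e^{wy}\mu_x(dw)$. Here $\mu_x$ is a complex measure on the lines $\mathrm{Re}\,w=\pm x$, with total variation at most $2e^{-xt}/x$.

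Use $x=t$ for $e\in F$ and $x=1$ for $e\in H'\setminus F$. The product measure $\mu$ does not depend on $m$ and has total variation $O(e^{-|F|t^2})$. By Fubini's theorem,

$$\mathbb E\xi_H=\int\mathbb Ee^{\langle w,Y(m)\rangle}\,\mu(dw).$$

Writing $w=b+\mathrm i\omega$, define the holomorphic function

$$\phi_H(u)=\int_{\|\omega\|\le3K\sqrt{\log d}}e^{\Psi(u,w)}\,\mu(dw).$$

On $H'\setminus F$ we have $|b_e|=1$ and $|\nu_e|\le4\sqrt{\log d}$. Together with (B.1), this gives, on the support of $\mu$,

$$\langle\nu,b\rangle=o(\log d),\qquad b^\top Vb=|F|t^2+o(\log d).$$

Parts (b) and (c) of Lemma B.2 now yield

$$|\mathbb E\xi_H-\phi_H(m/n_1)|\le e^{-|F|t^2/2}d^{-2+o(1)}\le d^{-(c-1)-2+o(1)}.\tag{D.3}$$

Next let $|u-1|\le5\eta$, so that $|\mathrm{Im}\sqrt u|\le5\eta$. By parts (a) and (b) of Lemma B.2,

$$\begin{aligned}\mathrm{Re}\,\Psi(u,w)&\le\tfrac12|F|t^2+5\eta\|\nu_{H'}\|\,\|\omega\|-\frac{\|\omega\|^2}{2K^2}+o(\log d)\\&\le\tfrac12|F|t^2+\tfrac{25}2K^2\eta^2\|\nu_{H'}\|^2+o(\log d).\end{aligned}$$

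Every pair in $H$ touches $S$, so at most $sk\le9/\epsilon$ of them are edges of $G$. The others have $\nu_e=o(\sqrt{\log d})$. Hence

$$\|\nu_{H'}\|^2\le(144/\epsilon+o(1))\log d.$$

Since $K^2\eta^2=a\epsilon/40000$, the middle term of the last bound on $\mathrm{Re}\,\Psi$ is at most $(0.045a+o(1))\log d$. Thus $|\phi_H(u)|\le d^{-(c-1)+a/20}$ for large $n$.

Let $\phi=\sum\beta_{S,H}\phi_H$, summed as in (D.2). The pattern count and (D.3) give

$$\mathbb ET_m=\phi(m/n_1)+o(1),\qquad\max_{|u-1|\le5\eta}|\phi(u)|=O(d^{1+a/20}),\tag{D.4}$$

where the first estimate is uniform in $m$.

**Step 3: the bias.** Put $u_j=m_j/n_1$ and $u_*=m_*/n_1$. All of these lie within $\eta$ of $1$. Hermite's interpolation formula states that

$$\phi(u_*)-\sum_j\lambda_j\phi(u_j)=\frac1{2\pi\mathrm i}\oint_{|u-1|=5\eta}\frac{\phi(u)}{u-u_*}\prod_{j=0}^J\frac{u_*-u_j}{u-u_j}\,du.$$

Each ratio in the product has modulus at most $1/2$, and $|u-u_*|\ge4\eta$. Since $2^{-J}\le2d^{-a/9}$, the right side is $O(d^{1+a/20-a/9})=o(d)$.

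The weights satisfy $|\lambda_j|\le\binom{2J}J\binom Jj$, so

$$\sum_j|\lambda_j|\le8^J\le d^{a/3}.\tag{D.5}$$

The $o(1)$ errors in (D.4) therefore contribute $o(d)$. With (C.1), this proves the first part of (D.1).

**Step 4: the variance.** Let $D_i$ count the pairs $e\notin E_0$ that contain $i$ and have $|Y_e(m)|\ge t$. At most $s$ of them are edges of $G$. Two non-edges $\{i,j\}$ and $\{i,j'\}$ are separated unless $j\sim j'$. By Lemma B.3,

$$\mathbb ED_i^2\le2s^2+2(s+1)d^{-\zeta_0+o(1)}+2d^{-2\zeta_0+o(1)}=O(1).$$

Given the data, the edges of $\widehat G_m$ are independent, and changing one edge changes $T_m$ by at most two. The Efron–Stein inequality gives

$$\mathbb E\,\mathrm{Var}(T_m\mid\boldsymbol Z)\le4\sum_{e\notin E_0}\mathbb E\psi(Y_e)\le2\sum_i\mathbb ED_i=O(d).$$

The function $f(\boldsymbol Z)=\mathbb E(T_m\mid\boldsymbol Z)$ is multilinear in the $\psi(Y_e)$, with partial derivatives bounded by two. The gradient of $Y_{\{i,j\}}$ with respect to the $i$-th data column is the $j$-th column divided by $\sqrt m$. So $f$ is locally Lipschitz and, almost everywhere,

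$$\|\nabla f\|^2\le4Q\sum_iD_i^2,\qquad Q=\max_j\frac1m\sum_{r\le m}Z_{rj}^2.$$

Chi-square tails give $\mathbb E[Q\mathbf 1\{Q>2\}]\le de^{-\Omega(m)}=o(d^{-3})$. The Gaussian Poincaré inequality then yields $\mathrm{Var}f\le K\,\mathbb E\|\nabla f\|^2=O(d)$.

Thus $\mathrm{Var}(T_m)=O(d)$, and (C.1) gives $\mathrm{Var}(\widehat T_m)=O(d^{2-a})$. By (D.5) and the triangle inequality in $L^2$, the standard deviation of $\widehat T$ is $O(d^{1-a/6})$. This completes the proof of (D.1).

**Type-I Error**: Since $\gamma$ is fixed, Lemma B.4(a) applies at $m_*$ and gives $\mathbb ET_{m_*}\ge\gamma d/8-o(d)$. By (D.1) and Chebyshev's inequality, the test accepts with probability $1-o(1)$.

**Power**: Since $\eta\le1/400$, we have $\sqrt{1+\eta}\,(1-\eta/8)>1+\eta/4$. Hence $\sqrt{m_*}\,\theta\ge t+(\eta/8)\sqrt{2\log d}$ for large $n$. Lemma B.4(b) gives $\mathbb ET_{m_*}=o(d)$. By (D.1), the test rejects with probability $1-o(1)$. ∎

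## E Proof of Theorem 3.3

We construct a null mixture and an alternative mixture whose total variation distance tends to zero. Notation introduced here is local to this section. By monotonicity, we may assume equality in the condition on $\theta$. In particular $\theta\to0$.

**Step 1: the models.** Put $\kappa=\eta^2$ and $p=\lceil12/\kappa\rceil\le13/\kappa$. Let $N$ be the smallest odd integer that is at least $\max\{\gamma d/2+1,\log d\}$, and set

$$M=\lfloor d/(6pN)\rfloor,\qquad\Lambda=NM^2.$$

Because $\gamma\le\kappa/49$, we have $6pN\le39d/49+o(d)$, so $M\ge1$. Also $\Lambda\asymp d^2/N$ and $N=O(\gamma d\log d)$. Therefore any $\rho=(1+o(1))\theta$ satisfies

$$n\rho^2/2\le(1+o(1))(1-\eta)^2\log\Lambda.\tag{E.1}$$

Take permutations $\pi_1,\dots,\pi_p\in S_N$. Layer $r$ consists of blocks $x^r_1,\dots,x^r_N$ and $y^r_1,\dots,y^r_N$, each containing $M$ standard normal variables. Independently for each $r$ and $i$, choose one variable uniformly from $x^r_i$ and one from $y^r_{\pi_r(i)}$, and give them correlation $\rho$. All other correlations are zero. These choices are part of the parameter and are shared by the $n$ observations.

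Next we join the blocks by a fixed rule. Group $(r,i)$ consists of the variables $v_1,\dots,v_{2M}$ of $y^r_i$ and $x^{r+1}_i$, with $r$ taken modulo $p$. Put $z_1'=v_1$. For $j=2,\dots,2M$, add the variables

$$z_j=\sqrt\rho\,(z'_{j-1}+v_j)+N(0,1),\qquad z_j'=\sqrt\rho\,z_j+N(0,1),$$

with independent noises. This uses $pN(6M-2)\le d$ variables. Append the remaining variables as a chain at one $z'_{2M}$, each equal to $\sqrt\rho$ times its predecessor plus standard noise.

The precision matrix $\Theta'$ can be read from the joint density. Each $z_j$ creates a triangle on $\{z'_{j-1},v_j,z_j\}$, with entries of modulus $\rho$, $\sqrt\rho$ and $\sqrt\rho$. Each $z'_j$ with $j\ge2$ creates an edge to $z_j$ of modulus $\sqrt\rho$. Each correlated pair creates an edge between two different groups, of modulus $\rho/(1-\rho^2)$. It follows that:

* every group is connected, and the maximum degree is three;
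* every edge has modulus at least $\rho$;
* $\|\Theta'-I\|_1\le c_0\sqrt\rho$ for an absolute constant $c_0$;
* the components correspond to the cycles of $\pi_p\cdots\pi_1$.

Choose $\rho$ so that $\rho/(1+c_0\sqrt\rho)=\theta$, and rescale to $\Theta=L\Theta'/(1+c_0\sqrt\rho)$. Then $\|\Theta\|_1\le L$ and $\beta_{\min}\ge L\theta$. Also $\lambda_{\min}(\Theta)\to L>1/C$, so $\Theta\in\mathcal M(s)$ for large $n$.

Fix an $N$-cycle $\sigma$. It is even because $N$ is odd. If $\pi_p\cdots\pi_1=\sigma$, then $\Theta\in\mathcal H_1(\theta)$. If the product is the identity, then $G$ has $N$ components, and $\Theta\in\mathcal H_0$ by Lemma B.1.

Let $Q$ be the law of the layer data when the $\pi_r$ are independent and uniform. Let $P_g$ be this law conditioned on $\pi_p\cdots\pi_1=g$. The full data are obtained from the layer data by a Markov kernel that does not depend on the hidden choices. So it suffices to prove

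$$\mathrm{TV}(P_{\rm id},P_\sigma)\to0.\tag{E.2}$$

**Step 2: one pair of blocks.** Let $\ell$ be the likelihood ratio of $n$ standard normal pairs with correlation $\rho$ against independent ones. The likelihood ratio for two matched blocks is

$$\bar\ell(x,y)=M^{-2}\sum_{a,b\le M}\ell(x_a,y_b).$$

Write $\mathbb E_0$ for expectation under independence and $\mathbb E_1$ for expectation under the matched law. A Gaussian integral and (E.1) give

$$\mathbb E_1\ell^\eta=(1-\rho^2)^{-n\eta/2}(1-\eta^2\rho^2)^{-n/2}\le\Lambda^{\eta(1+\eta)(1-\eta)^2+o(1)}=o(\Lambda^{\eta-\kappa}).$$

The last step uses $\eta(1+\eta)(1-\eta)^2=(\eta-\kappa)(1-\kappa)$.

For matched blocks, every term of $\bar\ell$ other than the correlated one has $\mathbb E\ell=1$. Subadditivity of $z\mapsto z^\eta$ and Jensen's inequality give

$$\mathbb E_1(\bar\ell/N)^\eta\le\Lambda^{-\eta}\,\mathbb E_1\ell^\eta+N^{-\eta}=o(N^{-\kappa}).$$

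Put $\Xi=N^{1-\kappa}$. Since $\min\{z,1\}\le z^\eta$ and $\log^+z\le z^\eta/\eta$, for large $n$ we have

$$\mathbb E_0[\bar\ell\min\{\bar\ell,N\}]\le\Xi,\qquad N\,\mathbb E_1\log^+(\bar\ell/N)=o(\Xi).\tag{E.3}$$

Now consider the product of $\bar\ell$ around a cycle of $2j$ independent blocks, with $j\ge2$. Expand each factor as an average over its choice of variables. In a fraction $M^{-2j}$ of the terms, the two choices agree in every block. By Mehler's expansion, such a term has expectation $(1-\rho^{2j})^{-n}$. Every other term is a product along disjoint paths and has expectation one. The expectation of the whole product is therefore at most

$$1+M^{-4}(1-\rho^4)^{-n}=1+M^{-4}\Lambda^{o(1)}\le\Xi.\tag{E.4}$$

**Step 3: the posterior in one layer.** Write

$$\bar\ell_\pi=\prod_i\bar\ell(x_i,y_{\pi(i)}),\qquad\mathcal Z=\frac1{N!}\sum_\pi\bar\ell_\pi.$$

Under $Q$, the layer has density $\mathcal Z$ with respect to independence, and its posterior is $\mu(\pi)=\bar\ell_\pi/(N!\,\mathcal Z)$. Let $\tilde\mu(\pi)=\mu(\pi)$ if

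$$\mathcal Z\ge1/N\quad\text{and}\quad\sum_i\log^+\big(\bar\ell(x_i,y_{\pi(i)})/N\big)\le\Xi,$$

and let $\tilde\mu(\pi)=0$ otherwise. Under the joint law of $\pi$ and the data, the first condition fails with probability at most $1/N$. The second fails with probability $o(1)$, by (E.3) and Markov's inequality. Hence

$$\mathbb E_Q\|\mu-\tilde\mu\|_1=o(1).\tag{E.5}$$

Define $f(\tau)=\mathbb E_Q\sum_\pi\tilde\mu(\pi)\tilde\mu(\pi\tau)$. This function is nonnegative and has total mass at most one. Relabeling the $x$-blocks shows that it is invariant under conjugation. With $c(\tau)$ the number of cycles of $\tau$, we claim that

$$f(\tau)\le Ne^{\Xi}\,\Xi^{c(\tau)}/N!.\tag{E.6}$$

Indeed, the bound on $\mathcal Z$ gives

$$f(\tau)\le\frac N{N!^2}\sum_\pi\mathbb E_0\big[\bar\ell_\pi\bar\ell_{\pi\tau}\mathbf 1\{\tilde\mu(\pi)>0\}\big].$$

Each fixed point of $\tau$ contributes a squared factor $\bar\ell^{\,2}$. When $\tilde\mu(\pi)>0$, replacing all of these by $\bar\ell\min\{\bar\ell,N\}$ costs a total factor of at most $e^\Xi$. After this replacement we drop the indicator, and the expectation factors over the cycles of $\tau$. Each cycle contributes at most $\Xi$, by (E.3) or (E.4). This proves (E.6).

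**Step 4: Fourier coefficients.** For an irreducible character $\chi$, put $r_\chi=\sum_\tau f(\tau)\chi(\tau)/\chi(1)$. We show that, for large $N$ and all $\chi$,

$$|r_\chi|\le2\chi(1)^{-\kappa/5}.\tag{E.7}$$

Let $c_*=N^{1-\kappa/2}$. A permutation with $c(\tau)\le c_*$ has at most $c_*$ fixed points. By Lemma B.5(a), these permutations contribute at most $\chi(1)^{-\kappa/5}$.

For the others, column orthogonality bounds $|\chi(\tau)|^2$ by the order of the centralizer of $\tau$. If $\tau$ has $m_j$ cycles of length $j$, that order is $\prod_jj^{m_j}m_j!\le N^{c(\tau)}$. Since $|\chi(\tau)|/\chi(1)\le1$, we get

$$\frac{|\chi(\tau)|}{\chi(1)}\le\Big(\frac{|\chi(\tau)|}{\chi(1)}\Big)^{\kappa/2}\le N^{\kappa c(\tau)/4}\chi(1)^{-\kappa/2}.$$

For $z\ge1$, the cycle generating function satisfies

$$\frac1{N!}\sum_\tau z^{c(\tau)}=\prod_{j\le N}\Big(1+\frac{z-1}j\Big)\le e^{z(1+\log N)}.$$

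Apply this with $z=\Xi N^{\kappa/3}$. By (E.6),

$$\sum_{c(\tau)>c_*}f(\tau)N^{\kappa c(\tau)/4}\le N^{1-\kappa c_*/12}\exp\big(\Xi+N^{1-2\kappa/3}(1+\log N)\big)\to0.$$

This proves (E.7).

**Step 5: the product of the layers.** Under $Q$, the product $\pi_p\cdots\pi_1$ is uniform and has posterior $F=\mu_p*\cdots*\mu_1$. By Bayes' rule, $dP_g/dQ=N!\,F(g)$.

Relabeling the $y$-blocks of layer $p$ shows that $\mathrm{TV}(P_g,P_{g\sigma})$ does not depend on $g$. Averaging over $g$ gives

$$2\,\mathrm{TV}(P_{\rm id},P_\sigma)=\mathbb E_Q\sum_g|F(g)-F(g\sigma)|.$$

Since $p$ is fixed, (E.5) lets us replace $F$ by $\tilde F=\tilde\mu_p*\cdots*\tilde\mu_1$ at a cost of $o(1)$.

Let $R_\chi$ be a unitary representation with character $\chi$, and put $A_r=\sum_\pi\tilde\mu_r(\pi)R_\chi(\pi)$. These matrices are independent under $Q$. By conjugation invariance and Schur's lemma,

$$\mathbb E_QA_r^*A_r=\sum_\tau f(\tau)R_\chi(\tau)=r_\chi I.$$

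Taking expectations one layer at a time gives $\mathbb E_Q\|A_p\cdots A_1\|_F^2=\chi(1)r_\chi^p$.

The Fourier transform of $g\mapsto\tilde F(g)-\tilde F(g\sigma)$ is $A_p\cdots A_1(I-R_\chi(\sigma^{-1}))$. It vanishes at both one-dimensional representations, because $\sigma$ is even. Cauchy–Schwarz, Plancherel's formula and (E.7) give

$$\Big(\mathbb E_Q\sum_g|\tilde F(g)-\tilde F(g\sigma)|\Big)^2\le4\sum_{\chi(1)>1}\chi(1)^2r_\chi^p\le2^{p+2}\sum_{\chi(1)>1}\chi(1)^{-2/5},$$

where we used $p\kappa\ge12$. The right side tends to zero by Lemma B.5(b). This proves (E.2). ∎

## F Proof of Theorem 3.4

We work on the event (2.1) with $m=n$. Let $\widetilde G$ be the graph explored by Algorithm 2.

**Type-I Error**: Covariances between different components of $G$ vanish, so $\widetilde G$ has no edge between them. By Lemma B.1, $\widetilde G$ has at least $\gamma d/8$ small components. For some $i\le I$, at least $\gamma d/(8I)$ of them have size in $[2^{i-1},2^i)$. These cover at least a fraction $2^i\gamma/(16I)$ of the vertices. Round $i$ misses all of them with probability at most $\alpha$, and otherwise the algorithm accepts.

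**Power**: Let $(A,A')$ be any partition of $[d]$ into nonempty sets. From $\Theta\Sigma=I_d$ we get $\Sigma_{AA'}=-\Theta_{AA}^{-1}\Theta_{AA'}\Sigma_{A'A'}$. Since $\lambda_{\max}(\Theta)\le L$,

$$-\sum_{i\in A,\,j\in A'}\Theta_{ij}\Sigma_{ij}=\big\|\Theta_{AA}^{-1/2}\Theta_{AA'}\Sigma_{A'A'}^{1/2}\big\|_F^2\ge\frac{\|\Theta_{AA'}\|_F^2}{L^2}\ge\frac{\beta_{\min}}{L^2}\sum_{i\in A,\,j\in A'}|\Theta_{ij}|.$$

The last sum is positive because $G$ is connected. So some pair across the partition has $|\Sigma_{ij}|\ge\beta_{\min}/L^2>2\tau_n$, and this pair is an edge of $\widetilde G$. Hence $\widetilde G$ is connected and the algorithm rejects. ∎
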